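# THE BRAQUE ALGORITHM AND A SQUARE-ROOT LAW FOR PAIRED COMPARISONS IN A UNION OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown point lies in one of $K$ known $r$-dimensional subspaces of $\mathbb R^d$, and we must name that subspace from noisy paired comparisons. The PICASSO model of Canal et al. treats a comparison between two points outside the correct subspace as a coin flip, which forces a cost at least linear in $K$. We ask what the cost becomes when the logistic response law of that model governs every pair. For bounded, well-separated targets in the noisy regime, we determine the worst-case answer up to constant factors. It is $Kr$ until the subspaces fill $\mathbb R^d$, then $\sqrt{Krd}$ until $K=d$, and $d\sqrt{r\ln(eK/d)}+d\ln(eK/d)$ afterwards. One algorithm attains this rate on every arrangement, and on a random arrangement no adaptive algorithm does better. The square-root law requires adaptivity: queries fixed in advance can lose a factor of order $r^{1/4}$.

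***Index Terms*—** Paired comparisons, union of subspaces, adaptive sensing, minimax lower bounds

## 1. INTRODUCTION

A standard way to search for a point $w$ that a person has in mind is to present two items and ask which is closer to it [1, 2]. Canal et al. [3] introduced a version in which the items form a union of $K$ subspaces. Their PICASSO algorithm first finds the subspace containing $w$, using $O(K\log(K/\delta))$ comparisons, and then searches inside it. In their model, a logistic function of $w$ governs comparisons within the correct subspace, while comparisons that avoid this subspace are fair coins. Since a query touches at most two subspaces, no algorithm can be sublinear in $K$.

The coin flips have a geometric explanation when the subspaces are mutually orthogonal. Two unit vectors from wrong subspaces are then equidistant from $w$, so the logistic law itself returns a fair coin. Orthogonality is impossible once $Kr>d$, however, and the synthetic experiments of [3] use random subspaces with $r=d/2$. In such an arrangement every wrong subspace contains a nonzero projection of $w$. This raises our question: *if the logistic law applies to all pairs, how much are the comparisons in the wrong subspaces worth?*

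The question is close to subspace classification from noisy linear measurements, which has been analyzed for measurements chosen in advance [4, 5]. Limits of adaptive sensing are known for sparse and structured sparse vectors [6, 7]. The closest work concerns linear bandits. Maiti, Xu and Jamieson [8] estimate the norm of an $r$-dimensional vector from $O(r)$ measurements, and use this to select among balls in orthogonal subspaces. They also select among $K\ge d$ vectors with $O(d\log(eK/d))$ measurements, which is essentially our upper bound for $r=1$. Meisami [9] shows that norm estimation costs order $r^{3/2}$ for deterministic fixed designs, and notes that $O(r)$ is attained by a two-stage estimator whose second direction is computed from the first stage. Applying such estimators to each subspace, or to the projections of one shared estimate, gives $\min\{Kr,d\sqrt r\}$ up to logarithms for our problem.

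We show that this rate can be beaten by a polynomial factor, and we find the optimal one. For $r\le d/2$ and noise constant $\gamma\le1$, the worst-case number of comparisons is $\gamma^{-2}$ times the following, up to constant factors.

| Number of subspaces | Cost |
|---|---|
| $K\le d/r$ | $Kr$ |
| $d/r\le K\le d$ | $\sqrt{Krd}$ |
| $d\le K\le de^{r}$ | $d\sqrt{r\ln(eK/d)}$ |
| $de^{r}\le K\le e^d$ | $d\ln(eK/d)$ |

Section 2 attains these rates with an algorithm that we call **B**ilinear **R**anking by **A**daptive **QUE**ries (BRAQUE). Section 3 proves the matching lower bound, which is the main technical contribution. Section 4 shows that $\min\{Kr,d\sqrt r\}$ is the limit of nonadaptive methods. The results also hold for linear measurements along unit vectors with $N(0,\gamma^{-2})$ noise, and to our knowledge the square-root law is new there as well.

## 2. THE BRAQUE ALGORITHM

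We fix the model, explain where the square root comes from, and then analyze the algorithm. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.1. Probability model

Let $S_1,\dots,S_K\subset\mathbb R^d$, with $K\ge2$, be known $r$-dimensional subspaces with orthogonal projections $P_i$. A query consists of two distinct points $x,x'$, and $Y=0$ means that $x$ is reported as closer to $w$. Each query receives an independent response with

$$
\mathbb P(Y(x,x')=0\mid w)=\frac1{1+e^{-\gamma(a^Tw-b)}},\qquad a=\frac{x-x'}{\|x-x'\|},\quad b=\frac{\|x\|^2-\|x'\|^2}{2\|x-x'\|}. \tag{1}
$$

This is the within-subspace law of [3], applied to every pair. The constant $\gamma\in(0,1]$ is known.

A target cannot be classified if it is arbitrarily close to two subspaces. For $\theta\in(0,1]$, we call $w$ *$\theta$-separated* if $\|w\|\le1$, $w\in S_{i^*}$, and $\operatorname{dist}(w,S_j)\ge\theta$ for all $j\ne i^*$. The goal is to find $i^*$. Define

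$$
D=\min\{d,Kr\},\quad m=\min\{d,K\},\quad \Lambda=\ln\frac{eK}{m},\quad H=m\Lambda,\qquad \Psi=\sqrt{DrH}+H .
$$

The table lists the order of $\Psi$.

### 2.2. Algorithm overview

The correct subspace maximizes $\|P_iw\|^2$ by a margin of $\theta^2$. We estimate this quantity by $(P_i\hat w)^T\hat w'$, where $\hat w$ and $\hat w'$ are estimates of $w$ with variance about $1/n$ and $1/n'$ per direction. For constant accuracy, the main requirement is that the *product* $nn'$ be of order $r$.

The first estimate costs $nD$ measurements. Once it is known, the second is needed only along the $K$ vectors $P_i\hat w$, so it costs $n'm$. Minimizing $nD+n'm$ subject to $nn'=r$ gives order $\sqrt{Drm}$. Compared with the two-stage norm estimator in [9], the saving comes from sharing the first stage among all subspaces and giving the stages unequal precision. A screening round followed by halving, as in [8, 10], avoids an extra factor of $\log K$.

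### 2.3. Sketching from comparisons

Call $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{sX}\le e^{s^2\sigma^2/2}$ for all real $s$. The next lemma combines inverse binomial sampling [11, 12] with the exchange argument for optimal designs [13].

**Lemma 2.1.** *Let $\mathcal V$ be a finite family of subspaces, each contained in some $S_i$, whose sum has dimension $p$. Let $\|w\|\le1$. For each integer $n\ge1$, there is a procedure $\mathrm{Sketch}(\mathcal V,n)$ that makes at most $20pn/\gamma^2$ comparisons in expectation and returns $\hat w$ with the following property: $u^T(\hat w-w)$ is $C/\sqrt n$-subgaussian for every unit vector $u$ in a member of $\mathcal V$.*

*Proof.* For a unit vector $a$, repeat the query $(a,-a)$ until the answer changes. Let $T$ be the length of the initial run. Put $X=\pm\sum_{j\le T}1/j$, with the plus sign for a run of zeros. Writing $q=\mathbb P(Y=0)$, we have

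$$
\mathbb EX=\sum_{j\ge1}\frac{q^j-(1-q)^j}{j}=\ln\frac q{1-q}=\gamma a^Tw .
$$

Both $q$ and $1-q$ are at most $e/(1+e)$. Hence $T$ has a geometric tail and $\mathbb E(T+1)<5$. Since $|X|\le2\sqrt T$, the variable $X-\mathbb EX$ is $C$-subgaussian. Call the average of $\lceil\gamma^{-2}\rceil$ copies of $X/\gamma$ a *measurement* along $a$. It equals $a^Tw$ plus $C$-subgaussian noise, and its expected cost is at most $10/\gamma^2$.

Choose unit vectors $a_1,\dots,a_{2p}$ in the union of $\mathcal V$ to maximize the determinant of $M=\sum_ja_ja_j^T$ on the sum of $\mathcal V$. The numbers $a_j^TM^{-1}a_j$ add up to $p$, so one is at most $1/2$. Replacing that $a_j$ by $u$ multiplies the determinant by

$$
(1+u^TM^{-1}u)(1-a_j^TM^{-1}a_j)+(u^TM^{-1}a_j)^2 .
$$

Maximality therefore gives $u^TM^{-1}u\le1$.

Let $\bar y_j$ average $n$ measurements along $a_j$, and return $\hat w=M^{-1}\sum_ja_j\bar y_j$. Then $u^T(\hat w-w)=\sum_j(u^TM^{-1}a_j)(\bar y_j-a_j^Tw)$. The squared coefficients sum to $u^TM^{-1}u\le1$, which proves the claim. $\square$

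### 2.4. Sample complexity

---
**Algorithm 1** BRAQUE

**Require:** separation $\theta$, error probability $\delta$, a large absolute constant $C_0$

Set $\mathcal I\leftarrow\{1,\dots,K\}$. For $j=1,2,\dots$, while $|\mathcal I|>1$:

1. Set $K_j\leftarrow\lceil m/2^j\rceil$ and $t\leftarrow\ln\big(10\cdot2^j|\mathcal I|/(\delta K_j)\big)$.
2. Set $D_j\leftarrow\min\{d,|\mathcal I|r\}$ and $m_j\leftarrow\min\{d,|\mathcal I|\}$.
3. Set $n\leftarrow\lceil C_0\theta^{-4}(t+\sqrt{rtm_j/D_j})\rceil$ and $n'\leftarrow\lceil C_0\theta^{-4}(t+\sqrt{rtD_j/m_j})\rceil$.
4. Compute $\hat w\leftarrow\mathrm{Sketch}(\{S_i\}_{i\in\mathcal I},n)$.
5. Compute $\hat w'\leftarrow\mathrm{Sketch}(\{\operatorname{span}(P_i\hat w)\}_{i\in\mathcal I},n')$.
6. Keep in $\mathcal I$ the $K_j$ indices with the largest scores $s_i=(P_i\hat w)^T\hat w'$.

**Return** the remaining index.

---

**Theorem 2.2.** *For every arrangement and every $\theta$-separated target, BRAQUE returns $i^*$ with probability at least $1-\delta$. It compares only points of $\bigcup_iS_i$, and its expected number of comparisons is at most*

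$$
\frac{C\,\Psi}{\gamma^2\theta^4}\,\ln\frac e\delta .
$$

Every query pairs two points of a single subspace, which need not be the correct one. The algorithm thus relies on the comparisons that are pure noise in the model of [3].

*Proof.* Fix a round and condition on the past. For $i\in\mathcal I$,

$$
s_i-\|P_iw\|^2=(P_iw)^T(\hat w-w)+(P_i\hat w)^T(\hat w'-w).
$$

By Lemma 2.1, the two terms are at most $C\sqrt{t/n}$ and $C\|P_i\hat w\|\sqrt{t/n'}$ in absolute value, each except with probability $2e^{-t}$. For the second term we condition on $\hat w$. A union bound over a $1/2$-net of the unit sphere of $S_i$ gives $\|P_i\hat w\|\le1+C\sqrt{(r+t)/n}$, except with probability $e^{-t}$. Thus, with probability at least $1-5e^{-t}$,

$$
\big|s_i-\|P_iw\|^2\big|\le C\left(\sqrt{\frac tn}+\sqrt{\frac t{n'}}+\sqrt{\frac{rt+t^2}{nn'}}\right)<\frac{\theta^2}2 . \tag{2}
$$

If $i^*$ is removed, then (2) fails either for $i^*$ or for at least $K_j$ other indices. By Markov's inequality this has probability at most $10e^{-t}|\mathcal I|/K_j=\delta2^{-j}$. Summing over $j$ proves correctness.

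Round $j$ has expected cost at most $C\gamma^{-2}\theta^{-4}(D_jt+\sqrt{D_jm_jrt})$. In the first round $t\le C\Lambda\ln(e/\delta)$. Moreover $D\Lambda\le\Psi$: for $K\ge d$ we have $D\Lambda=H$, and otherwise $\Lambda=1$ and $D\le\sqrt{DrK}$. The first round therefore obeys the stated bound.

For $j\ge2$ we have $m_j=|\mathcal I|\le4m2^{-j}$, $D_j\le\min\{D,m_jr\}$, and $1\le t\le Cj\ln(e/\delta)$. Hence

$$
D_jt+\sqrt{D_jm_jrt}\le Cj2^{-j/2}\sqrt{Drm}\,\ln(e/\delta),
$$

and the sum over $j$ is at most $C\Psi\ln(e/\delta)$. $\square$

## 3. A MATCHING LOWER BOUND

An algorithm may now be adaptive and randomized, may depend on the subspaces, and may compare any two points of $\mathbb R^d$. Call it *reliable* if it succeeds with probability at least $9/10$ on every $\theta_0$-separated target. Here $\theta_0>0$ is an absolute constant fixed in Section 3.1. Its *cost* is the supremum, over these targets, of its expected number of comparisons.

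**Theorem 3.1.** *Let $1\le r\le d/2$ and $2\le K\le e^d$, and draw $S_1,\dots,S_K$ independently and uniformly. With probability at least $9/10$, every reliable algorithm for this arrangement has cost at least $c\Psi/\gamma^2$.*

Together with Theorem 2.2, this shows that random arrangements are the hardest ones, up to a constant factor. The difficulty is that the queries depend on the subspaces, so we cannot treat the two as independent. We instead run the algorithm on an isotropic target that belongs to no subspace. We show that, whatever queries it makes, only a few of the $K$ likelihood ratios can ever become large.

### 3.1. Reduction to a Gaussian experiment

Let $S_i$ be the range of a $d\times r$ matrix $G_i$, where all entries are independent $N(0,1)$. Write $g_i$ for its first column, and put

$$
W_i=G_iG_i^T/r,\qquad E_i=W_i-I .
$$

We use two priors. In both, $i^*$ is uniform and $w=\kappa\omega$.

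- *Gaussian prior:* $\omega\sim N(0,W_{i^*})$ and $\kappa=1/(100\sqrt d)$.
- *Point prior:* $\omega=\varepsilon g_{i^*}$ and $\kappa=1/(100\varepsilon\sqrt d)$, for a small absolute constant $\varepsilon$.

Averaging over the matrices, both priors give $w=\tau g/(100\sqrt d)$. Here $g\sim N(0,I)$ is independent of $\tau$ and of the wrong subspaces, and $\tau^2$ is either $\chi^2_r/r$ or $1$. Markov's inequality gives $\mathbb P(\|w\|>1)\le10^{-4}$. For $y<1/e$, the bound $\mathbb P(\chi_p^2\le yp)\le(ey)^{p/2}$ gives

$$
\mathbb P(\tau^2\le y)\le\sqrt{ey},\qquad \mathbb P\Big(\min_{j\ne i^*}\operatorname{dist}(g,S_j)^2\le yd/2\Big)\le e^d(ey)^{d/4}.
$$

Fix an absolute $y$ making both bounds at most $10^{-4}$, and let $\theta_0=y/200$. By Markov's inequality, with probability at least $0.99$ over the matrices, both priors give mass at least $9/10$ to $\theta_0$-separated targets.

Below we impose at most five further conditions on the matrices, each of probability at least $0.99$. We fix matrices satisfying all of them.

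In the *Gaussian experiment with budget $n$*, an observer sees

$$
dy_t=a_t^T\omega\,dt+d\beta_t,\qquad 0\le t\le n,
$$

and then guesses $i^*$. Here $\beta$ is a Brownian motion. The directions satisfy $\|a_t\|\le1$, are piecewise constant, and are chosen from past observations and private randomness. Call $n$ *insufficient* for a prior if every observer succeeds with probability at most $2/3$.

**Lemma 3.2.** *If $n$ is insufficient for either prior, then every reliable algorithm has cost at least $cnd/\gamma^2$.*

*Proof.* A standard logistic variable has the law of $\sigma$ times an independent standard normal, where $\sigma/2$ has the Kolmogorov distribution [14]. That distribution function is $O(t^{-1}e^{-\pi^2/(8t^2)})$ near zero, so $\mu=\mathbb E\sigma^{-2}$ is finite.

To simulate a query with parameters $(a,b)$, draw a fresh $\sigma$ and hold direction $a$ for time $\Delta=\gamma^2\kappa^2/\sigma^2$. The increment of $y$, multiplied by $\gamma\kappa/\Delta$, is $N(\gamma a^Tw,\sigma^2)$. Answering $0$ when this exceeds $\gamma b$ reproduces (1).

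By Wald's identity, an algorithm of cost $N$ uses expected time at most $\mu\gamma^2\kappa^2N$ on each separated target. If this were at most $n/10$, stopping the simulation at time $n$ would give success probability at least $0.9\cdot0.8>2/3$. Since $\kappa^2\le C/d$, the lemma follows. $\square$

### 3.2. Likelihood ratios

Let $\mathbb P_i$ be the law of the experiment given $i^*=i$, and let $\mathbb P_0$ be its law when $\omega\sim N(0,I)$. Let $R_i(t)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the observations up to time $t$. Define

$$
A_t=\int_0^ta_sa_s^T\,ds,\quad z_t=\int_0^ta_s\,dy_s,\quad v_t=(I+A_t)^{-1}z_t,\quad B_t=I-(I+A_t)^{-1}.
$$

The matrices $B_t$ increase with $t$, and satisfy $0\preceq B_t\preceq I$ and $\operatorname{tr}B_t\le\operatorname{tr}A_t\le n$.

For any rule of choosing directions, the likelihood of $\omega$ is proportional to $\exp(\omega^Tz_t-\omega^TA_t\omega/2)$. In particular, $R_i$ is continuous and $R_i(0)=1$. Under $\mathbb P_0$ the posterior is $N(v_t,I-B_t)$. Hence $v_t$ and $v_tv_t^T-B_t$ are $\mathbb P_0$-martingales, being the conditional expectations of $\omega$ and $\omega\omega^T-I$.

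Computing $\mathbb E_0e^{h^T\omega}$ through the posterior gives $\mathbb E_0\exp(h^Tv_n-h^TB_nh/2)=1$. Integrating over $h\sim N(0,I)$, as in the method of mixtures [15], yields

$$
\mathbb E_0\Big[\det(I+B_n)^{-1/2}\exp\big(\tfrac12v_n^T(I+B_n)^{-1}v_n\big)\Big]=1,
\qquad\text{so}\qquad
\mathbb E_0e^{\|v_n\|^2/4}\le e^{n/2}. \tag{3}
$$

We next bound $R_i$, omitting the subscript $t$. For the point prior, with $\omega_i=\varepsilon g_i$, completing the square gives

$$
\ln R_i=\omega_i^Tv-\tfrac12\|v\|^2-\tfrac12(\omega_i-v)^TA(\omega_i-v)+\tfrac12\ln\det(I+A)\le\omega_i^Tv+\tfrac n2. \tag{4}
$$

For the Gaussian prior, write $z=A^{1/2}\zeta$ with $\zeta$ in the range of $A$. As a function of $\omega$, the likelihood is proportional to the density of $N(A^{1/2}\omega,I)$ at $\zeta$. Thus $R_i$ is the ratio of the densities of $N(0,I+A^{1/2}W_iA^{1/2})$ and $N(0,I+A)$ at $\zeta$. Put

$$
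\xi=(I+A)^{-1/2}\zeta,\qquad F_i=B^{1/2}E_iB^{1/2},
$$

so that $v=B^{1/2}\xi$. Then $R_i$ is the ratio of the densities of $N(0,I+F_i)$ and $N(0,I)$ at $\xi$. Since $I-(I+F_i)^{-1}\preceq F_i$,

$$
2\ln R_i\le v^TE_iv-\ln\det(I+F_i).
$$

For $|f|\le1/2$ we have $-\ln(1+f)\le-f+f^2$. Therefore

$$
\ln R_i\le\tfrac12\operatorname{tr}\big(E_i(vv^T-B)\big)+\tfrac12\|F_i\|_F^2\qquad\text{whenever }\|F_i\|\le\tfrac12 . \tag{5}
$$

The first term is a $\mathbb P_0$-martingale. Both norms of $F_i(t)$ are largest at $t=n$. Indeed, $B_t\preceq B_n$ implies $B_t^{1/2}=JB_n^{1/2}$ for a contraction $J$, and then $F_i(t)=JF_i(n)J^T$.

### 3.3. Counting large likelihood ratios

**Lemma 3.3.** *Let $1\le k\le K/64$ be an integer and $L=\ln(K/k)$. Let $0<\eta\le L/(30(n+L))$. Suppose there are continuous $\mathbb P_0$-martingales $Z_1,\dots,Z_K$ such that, almost surely:*

*(a) for all but at most $k$ indices $i$, $\ \ln R_i(t)\le Z_i(t)+L/6$ for every $t\le n$;*

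*(b) the average of $|Z_i(n)|$ over any $k$ indices is at most $Q=\eta(\|v_n\|^2+n+L)$.*

*Then the observer succeeds with probability at most $5/8$. The exceptional indices in (a) may depend on the observations.*

*Proof.* Let $\lambda=L/6$, so that $\eta(3n+5L)\le\lambda$. By (3) and the inequality $y_+\le2e^{y/4}$,

$$
\mathbb E_0(Q-\lambda)_+\le\eta\,\mathbb E_0(\|v_n\|^2-2n-4L)_+\le2\eta e^{-L}\le\lambda k/K .
$$

In particular $\mathbb E_0Q\le2\lambda$. By (b), the $k$ largest values of $|Z_i(n)|$ sum to at most $kQ$, and each remaining value is at most $Q$. Hence

$$
\sum_i\mathbb E_0(|Z_i(n)|-\lambda)_+\le k\,\mathbb E_0Q+K\,\mathbb E_0(Q-\lambda)_+\le3k\lambda .
$$

Apply Doob's inequality to each submartingale $(|Z_i|-\lambda)_+$. The expected number of indices for which $Z_i$ ever reaches $2\lambda$ is then at most $3k$.

Let $\tau_i$ be the first time that $R_i$ reaches $T=e^{3\lambda}=\sqrt{K/k}$. By (a), $\sum_i\mathbb P_0(\tau_i\le n)\le4k$. Continuity of $R_i$ gives $\mathbb P_i(\tau_i\le n)=T\,\mathbb P_0(\tau_i\le n)$. The guess $\hat\imath$ also satisfies $\mathbb P_i(\hat\imath=i,\ \tau_i>n)\le T\,\mathbb P_0(\hat\imath=i)$. Therefore

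$$
\frac1K\sum_i\mathbb P_i(\hat\imath=i)\le\frac{T(4k+1)}K\le5\sqrt{k/K}\le\frac58.\qquad\square
$$

### 3.4. A bound for all designs at once

The next lemma holds simultaneously for all $B$, so it applies to the matrix $B_n$ produced by any observer. Write $\varphi(u)=\sqrt{u/r}+u/r$.

**Lemma 3.4.** *Fix integers $\ell\ge1$ and $1\le k\le K$. For $j=1,2$, let $u_j=\ell^j+\ell d/k+\ln(eK/k)$. With probability at least $0.99$, the following holds for every set $\mathcal I$ of $k$ indices and every $0\preceq B\preceq I$ with $\operatorname{tr}B\le\ell$. The matrices $F_i=B^{1/2}E_iB^{1/2}$ satisfy*

$$
\frac1k\sum_{i\in\mathcal I}\|F_i\|\le C\varphi(u_1),\qquad 
\frac1k\sum_{i\in\mathcal I}\|F_i\|_F\le C\min\{\sqrt\ell\,\varphi(u_1),\ \varphi(u_2)\}.
$$

*Proof.* We first prove these bounds with $U^TE_iV$ in place of $F_i$, uniformly over $d\times\ell$ matrices $U,V$ of operator norm at most one. Fix $\mathcal I$, $U$, $V$, and $\ell\times\ell$ matrices $\Theta_i$ with $\|\Theta_i\|_F\le1$. The variable

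$$
X=\sum_{i\in\mathcal I}\operatorname{tr}(\Theta_i^TU^TE_iV)
$$

is a centered quadratic form in the entries of the $G_i$. Its matrix is block diagonal, with $r$ copies of $U\Theta_iV^T/r$ for each $i$. That matrix has Frobenius norm at most $\sqrt{k/r}$ and operator norm at most $1/r$. By the Hanson–Wright inequality [16], a centered Gaussian quadratic form with matrix $M$ exceeds $C(\sqrt t\,\|M\|_F+t\|M\|)$ with probability at most $e^{-t}$, for $t\ge1$. Hence

$$
\mathbb P\big(X>Ck\varphi(u)\big)\le e^{-ku}\qquad(u\ge1). \tag{6}
$$

The supremum of $X$ over $(\Theta_i)$ is $\sum_i\|U^TE_iV\|_F$. Restricting to $\Theta_i=p_iq_i^T$ with $\|p_i\|,\|q_i\|\le1$ gives $\sum_i\|U^TE_iV\|$ instead. In the first case $X$ is multilinear in $U,V,(\Theta_i)$, and in the second it is multilinear in $U,V,(p_i),(q_i)$. Each argument ranges over the unit ball of a norm. Replacing each ball by a $1/8$-net therefore loses at most a factor of two in the supremum.

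The product nets have at most $17^{2d\ell+k\ell^2}$ and $17^{2d\ell+2k\ell}$ points, and there are at most $(eK/k)^k$ sets $\mathcal I$. A union bound in (6), with $u=Cu_2$ and $u=Cu_1$ respectively, gives the bounds $C\varphi(u_2)$ and $C\varphi(u_1)$. The remaining bound follows from $\|U^TE_iV\|_F\le\sqrt\ell\,\|U^TE_iV\|$.

Now fix the $G_i$ in this event and take any admissible $B$, which may have full rank. Let $\Gamma,\Gamma'$ be independent $d\times\ell$ matrices with independent $N(0,1/\ell)$ entries. For every matrix $M$ with $d$ columns, and for either norm $\|\cdot\|_*$,

$$
\mathbb E\|M\Gamma\|_*\ge\sqrt{2/\pi}\,\|M\|_* . \tag{7}
$$

For the Frobenius norm, $\|M\Gamma\|_F^2/\|M\|_F^2$ is a convex combination of squared standard normals, so (7) follows from concavity of the square root. For the operator norm, apply this to the row vector $p^TM$, where $p$ is a top left singular vector.

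Put $U=B^{1/2}\Gamma$ and $V=B^{1/2}\Gamma'$. Using (7) on both sides of $F_i$ gives

$$
\sum_{i\in\mathcal I}\|F_i\|_*\le\frac\pi2\,\mathbb E\sum_{i\in\mathcal I}\|U^TE_iV\|_* .
$$

By homogeneity, the sum inside the expectation is at most $\|U\|\|V\|$ times the uniform bound already proved. The matrices $U,V$ are independent, and Chevet's inequality [16] gives $\mathbb E\|U\|=\mathbb E\|V\|\le C(\|B\|^{1/2}+\sqrt{\operatorname{tr}B/\ell})\le C$. $\square$

### 3.5. Proof of Theorem 3.1

Let $N$ be the cost of a reliable algorithm. We bound $\gamma^2N$ below by constant multiples of $D$, $H$ and $\sqrt{DrH}$ in turn.

**Step 1: $\gamma^2N\ge cD$.** Use the Gaussian prior. The matrix $[G_1\cdots G_K]$ has expected operator norm at most $\sqrt d+\sqrt{Kr}$. So, with probability at least $0.99$, $\|K^{-1}\sum_iW_i\|\le Cd/D$.

Let $\mathbb P_\varnothing$ be the law of the experiment when $\omega=0$. Convexity of relative entropy gives

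$$
\frac1K\sum_i\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_i)\le\frac1{2K}\sum_i\mathbb E_\varnothing\operatorname{tr}(A_nW_i)\le\frac{Cnd}D .
$$

By Pinsker's inequality, the success probability is at most $1/K+C\sqrt{nd/D}$. Thus $n=cD/d$ is insufficient, and Lemma 3.2 applies.

**Step 2: $\gamma^2N\ge cH$.** If $K<64d$, then $H\le6D$ and Step 1 suffices. Otherwise use the point prior, with $k=d$, $L=\ln(K/d)$ and $n=L/3$.

There are at most $e^{2kL}$ signed sums of $k$ distinct vectors $g_i$. Each has law $N(0,kI)$, so its norm exceeds $\sqrt k(\sqrt d+\sqrt{2t})$ with probability at most $e^{-t}$. With probability at least $0.99$, all these sums therefore have norm at most $Ck\sqrt L$.

Let $Z_i(t)=\varepsilon g_i^Tv_t$. Condition (a) of Lemma 3.3 follows from (4). The average of $|Z_i(n)|$ over any $k$ indices is at most

$$
C\varepsilon\sqrt L\,\|v_n\|\le C\varepsilon(\|v_n\|^2+L).
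$$

For a small absolute $\varepsilon$, condition (b) holds with $\eta=1/40$. Hence $n$ is insufficient, and $\gamma^2N\ge cdL\ge cH$.

**Step 3: $\gamma^2N\ge c\sqrt{DrH}$.** Let $\alpha\le1/8$ be a small absolute constant. The constants $C$ in this step do not depend on $\alpha$. By Steps 1 and 2, we may assume

$$
\alpha\sqrt{DrH}\ge D+H. \tag{8}
$$

Since $H\le K$, the case $D=Kr$ would give $\sqrt{DrH}\le D$. So $D=d$, and (8) gives $K\ge H\ge d/(\alpha^2r)\ge64$. Set

$$
p=\sqrt{rH/d},\qquad n=\lceil\alpha p\rceil,\qquad k=\min\{d,\lfloor K/64\rfloor\},\qquad L=\ln(K/k).
$$

By (8), $\alpha p\ge1+H/d\ge\Lambda$. The definitions then give

$$
\Lambda\le n\le2\alpha p,\qquad \frac m{128}\le k\le m,\qquad \frac\Lambda2\le L\le5\Lambda,\qquad \frac1r=\frac{m\Lambda}{p^2d}.
$$

Use the Gaussian prior and the martingales $Z_i(t)=\frac12\operatorname{tr}\big(E_i(v_tv_t^T-B_t)\big)$.

To check (a), apply Lemma 3.4 with $\ell=n$ and $B=B_n$. Here $u_1\le Cnd/m$, so $u_1/r\le Cn\Lambda/p^2\le C\alpha^2$ and $\varphi(u_1)\le C\sqrt{n\Lambda}/p$. Over any $k$ indices, the average of $\|F_i(n)\|$ is therefore at most $C\alpha$. The average of $\|F_i(n)\|_F$ is at most $Cn\sqrt\Lambda/p\le C\alpha\sqrt L$. For small $\alpha$, it follows that fewer than $k$ indices violate

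$$
2\|F_i(n)\|+3\|F_i(n)\|_F/\sqrt L\le1 .
$$

For all other indices the same inequality holds at earlier times, so (5) gives (a).

To check (b), apply Lemma 3.4 with $\ell=1$ and $B=hh^T$, where $h$ is a unit vector. Now $u_1\le C\Lambda d/m$, so $u_1/r\le C\Lambda^2/p^2\le C\alpha^2$. Thus, for every unit $h$ and every set $\mathcal I$ of $k$ indices,

$$
\frac1k\sum_{i\in\mathcal I}|h^TE_ih|\le\eta:=\frac{C\Lambda}p .
$$

Apply this to the direction of $v_n$ and to the eigenvectors of $B_n$. The average of $|Z_i(n)|$ over $\mathcal I$ is then at most $\eta(\|v_n\|^2+n)$, which gives (b).

Finally, $\eta(n+L)\le C\alpha\Lambda\le L/30$ for small $\alpha$. Lemma 3.3 shows that $n$ is insufficient. Lemma 3.2 gives $\gamma^2N\ge c\alpha pd=c\alpha\sqrt{DrH}$. Together with Step 2, this proves the theorem. $\square$

## 4. APPLICATION TO NONADAPTIVE SEARCH

Distilled PICASSO [3] chooses all its queries before seeing any response. In model (1), schedules of this kind cannot achieve the square-root law, even if they are randomized and tailored to the subspaces.

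**Theorem 4.1.** *In the setting of Theorem 3.1, with probability at least $9/10$, every reliable nonadaptive algorithm has cost at least $c\min\{Kr,d\sqrt r\}/\gamma^2$.*

At $K\asymp d/\sqrt r$, this is of order $dr^{1/2}/\gamma^2$, whereas BRAQUE needs $O(dr^{1/4}/\gamma^2)$. For example, with $r=d/2$ and $K\asymp\sqrt d$, adaptivity reduces the order from $d^{3/2}$ to $d^{5/4}$. The polynomial gain in [8] has a different source: it comes from locating a point only after its subspace has been selected. Here the gain is in the selection itself.

*Proof.* Let $q=\min\{Kr/d,\sqrt r\}$, and let $\alpha$ be a small absolute constant. If $\alpha q\le1$, then $dq\le D/\alpha$ and Step 1 suffices. Otherwise use the Gaussian prior with $n=\lceil\alpha q\rceil\le2\alpha q$.

When Lemma 3.2 simulates a nonadaptive algorithm, the directions and holding times depend only on private randomness. Condition on this randomness, so that $A_n$ is fixed. On the range of $A_n$, the sufficient statistic $\xi$ has law $N(0,I+F_i)$ under $\mathbb P_i$ and $N(0,I)$ under $\mathbb P_0$. Their total variation distance is at most $2\|F_i\|_F$. This is trivial if $\|F_i\|_F\ge1/2$. Otherwise it follows from Pinsker's inequality, since the relative entropy is $\frac12(\operatorname{tr}F_i-\ln\det(I+F_i))\le\frac12\|F_i\|_F^2$.

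Apply Lemma 3.4 with $\ell=n$ and $k=K$. Since $u_2=n^2+nd/K+1\le C\alpha r$, the success probability is at most $1/K+C\sqrt\alpha\le2/3$. The proof of Lemma 3.2 now gives cost at least $c\,dq/\gamma^2$. $\square$

For fixed $\theta$, this bound is attained on every arrangement within a factor $O(\ln^2K)$.

- If $d\sqrt r\le Kr$, compute the scores from two sketches of all the subspaces. By (2), it suffices to take $n=n'\asymp t+\sqrt{rt}$ with $t\asymp\ln K$.
- Otherwise, draw $O(\ln K)$ uniform unit vectors in each $S_i$. Along each one, form two independent averages $\bar y,\bar y'$ of $r$ measurements. The products $r\bar y\bar y'$ have mean $\|P_iw\|^2$ and bounded subexponential norm. Bernstein's inequality makes all $K$ of their empirical means accurate to within $\theta^2/3$.

To fix the repetitions in advance, suppose there are $M$ directions, each requiring $s$ runs in Lemma 2.1. Reserve $C(s+\ln(2M))$ comparisons for each direction. Run lengths have geometric tails, so with probability at least $0.99$ no reserve is exhausted.

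## 5. DISCUSSION

When the logistic law governs every comparison, the worst-case cost of identifying the subspace is linear in $K$ only while $Kr=O(d)$. Beyond that point, comparisons in wrong subspaces can be pooled to suggest one promising direction in every candidate. Testing those directions gives the square-root law, and Theorem 3.1 shows that further adaptivity improves it by at most a constant factor.

These bounds also apply to the full localization problem. Once $i^*$ is known, measuring an orthonormal basis of $S_{i^*}$ locates $w$ to accuracy $\epsilon$ with $O(r^2/(\gamma^2\epsilon^2))$ further comparisons. Conversely, an estimate with error below $\theta_0/2$ reveals $i^*$. So whenever $\epsilon<\theta_0/2$ and $r^2/\epsilon^2\le\Psi$, localization itself has worst-case cost $\Theta(\Psi/\gamma^2)$.

The rates are sharp in $K$, $r$, $d$ and $\gamma\le1$ at fixed separation and confidence. We do not claim that the dependence on $\theta$ and $\delta$ in Theorem 2.2 is optimal. The algorithm also synthesizes its query points within the subspaces. The lower bounds remain valid for any finite catalog of items, but we do not know how large a catalog must be to support the square-root law.
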